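# Sequential Stochastic Optimization with the Strong Convexity Parameter Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sequence of convex stochastic problems in $\mathbb R^d$ whose minimizers move by at most $\rho$ per time step. Rules for choosing the sample size in advance need a bound on the distance to the next minimizer, which they obtain from the strong convexity parameter $m$. We determine, up to absolute constants, what can be guaranteed when no value of $m$ can be trusted. With $K$ bounded stochastic gradients per step, the best valid distance bound is $\sqrt{d/\log 2d}$ times the usual tracking error. The factor falls to $d^{1/3}$ if the same budget may be spent in bursts. It is $d^{2/3}$ under either budget if only second moments are bounded. We also find the number of samples needed to keep the mean excess risk below $\epsilon$ at every step. For slow drift it scales as $\rho^{2/5}m^{-4/5}\epsilon^{-6/5}$, times $d^{2/5}$ for bounded gradients and $d^{4/5}$ under second moments.

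## 1 Introduction

Estimation and learning systems are often refitted at regular intervals as their data change. Wilson, Veeravalli and Nedić [1] model this by the problems
$$\min_{x\in\mathcal X}\ f_n(x)=\mathbb E\,\ell_n(x,z_n),\qquad n=1,2,\dots,\tag{1}$$
whose minimizers satisfy
$$\|x^*_{n+1}-x_n^*\|\le\rho.\tag{2}$$
At time $n$ one fixes a number $K_n$, draws that many samples, and outputs a point $x_n$. This point should meet the *mean criterion*
$$\mathbb E f_n(x_n)-f_n(x_n^*)\le\epsilon.\tag{3}$$

Their method converts accuracy into distance. Under $m$-strong convexity, an $\epsilon$-accurate point at time $n-1$ is within $\sqrt{2\epsilon/m}+\rho$ of $x_n^*$ in root mean square, and this distance determines $K_n$. Since $m$ is seldom known, they propose estimating it from past samples. They note, however, that the computable version of their estimate is hard to compare with $m$.

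We ask: **what is the bound (2) worth when no value of $m$ can be trusted?** The minimizer could slide unnoticed along a narrow, almost flat valley, after which the function could steepen. We therefore require guarantees to hold for *every* convex sequence satisfying (2), and we measure efficiency on the sequences that happen to be $m$-strongly convex.

Let $G$ bound the stochastic gradients. With $m$ known and $K$ samples per step, stochastic gradient descent (SGD) gives a distance bound of order
$$r_*(m)=\Big(\frac{G^2\rho}{m^2K}\Big)^{1/3}$$
in every dimension. With $m$ unknown, we show that the best valid bound has order $\Lambda^{1/3}r_*(m)$, with $\Lambda$ given in Table 1.

| | $K$ samples per step on average | At most $K$ samples at each step |
|---|---|---|
| Bounded gradients | $d$ | $(d/\log 2d)^{3/2}$ |
| Bounded second moments | $d^2$ | $d^2$ |

*Table 1: The factor $\Lambda$.*

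For bounded gradients, a constant sample size is thus polynomially worse than occasional large samples. A valley is visible only from very near its mouth, and steady sampling cannot get that close to a moving point.

Section 2 sets up the problem and Section 3 treats known $m$. Section 4 finds the optimal distance bounds, and Section 5 finds the optimal number of samples for (3). The longer proofs are in Sections 7–9.

### 1.1 Related Work

The closest work is [1] and its continuation [2], whose sample size rules take $m$, or an estimate of it, as an input. Cutler, Drusvyatskiy and Harchaoui [3] obtain tracking error of order $r_*$ for smooth problems, with step sizes tuned to $m$. Besbes, Gur and Zeevi [4] bound cumulative regret, which gives no guarantee at a specified time.

For one fixed objective, Juditsky and Nesterov [5] adapt to an unknown $m$ under a fixed budget, with error bounds that depend on the unknown value. Observable error bounds for SGD are given in [6] for convex objectives and in [7] for strongly convex ones. Requiring validity on a large class and efficiency on a subclass is the viewpoint of adaptive confidence sets [8], applied in [9] to the minimizer of a univariate convex function. None of [5]–[9] treats a moving minimizer.

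Several of our tools have earlier sources. The test in Section 4.1 is a nonlinear relative of the noisy power method [10], and Section 4.2 follows the search for a biased coin in [11]. Random linear tilts are used for a different purpose in [12]. Majority voting among balls goes back to [13], and comparison across scales to [14]. Hiding a gradient in a rare event is a standard device, used for example in [15].

## 2 Problem Formulation

### 2.1 Assumptions

The set $\mathcal X\subset\mathbb R^d$ is closed and convex, with diameter at most $R$ and projection $\Pi$. A sequence of problems, fixed in advance, is *admissible* if the following hold.

**A.1** Each $f_n$ is convex and differentiable, with a unique minimizer $x_n^*$ in $\mathcal X$, and (2) holds.

**A.2** A query $x\in\mathcal X$ at time $n$ uses a fresh independent sample and returns $g$ with mean $\nabla f_n(x)$.

**A.3** In case (B), $\|g\|\le G$. In case (V), $\mathbb E\|g\|^2\le G^2$.

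Case (B) is Assumption B.3 of [1]. Case (V) follows from Assumption A.5 of [1], because $\mathcal X$ is bounded.

A rule knows $\mathcal X$, $R$, $G$, $\rho>0$ and the case, and may randomize. As in [1], it chooses $K_n$ before seeing any sample from time $n$. Its query points may be adaptive.

A sequence is *$m$-strongly convex* if it is admissible and every $f_n$ is $m$-strongly convex. Then
$$\langle\nabla f_n(x),x-x_n^*\rangle\ge m\|x-x_n^*\|^2.\tag{4}$$
Every admissible sequence satisfies (4) with $m=0$. The symbols $\lesssim$, $O(\cdot)$, $c$ and $C$ involve only absolute constants.

### 2.2 Distance Bounds and Budgets

A *distance rule* announces, before time $n$, a ball with center $c_n$ and radius $D_n$. It is *valid* if
$$\mathbb P\{\|c_n-x_n^*\|>D_n\}\le1/8$$
for every $n$ and every admissible sequence. It *attains radius $D$ at $m$* if, on every $m$-strongly convex sequence,
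$$\limsup_{T\to\infty}\frac1T\sum_{n\le T}\mathbb P\{D_n>D\}\le\frac14.$$
For an integer $K\ge1$, the *steady budget* requires $K_n\le K$ for all $n$. The *average budget* requires $\limsup_T T^{-1}\sum_{n\le T}\mathbb EK_n\le K$.

## 3 Tracking Analysis with the Strong Convexity Parameter Known

Consider $N$ steps $x(t+1)=\Pi[x(t)-\eta_tg(t)]$ of SGD, spread over one or more time steps on a fixed timetable. Let $y(t)$ be the minimizer in force at query $t$, and put $y(N+1)=y(N)$. Let $P$ be the length of the path $y(\cdot)$, and write $a_t=\|x(t)-y(t)\|_{L_2}$.

**Lemma 1.** *Suppose the sequence is $\mu$-strongly convex.*

1. *If $\eta_t=1/(\mu(t+1))$, then $a_{N+1}\le G/(\mu\sqrt N)+P$.*
2. *If $\eta_t=\eta\le1/(2\mu)$, then $a_{N+1}\le e^{-\mu\eta N}a_1+\eta G\sqrt N+P$, and for $u>0$,*
$$\mathbb P\{\max_t\|x(t)-y(t)\|>u\}\le(a_1+\eta G\sqrt N+P)/u.$$

*Proof.* By (4),
$$a_{t+1}\le\big((1-2\mu\eta_t)a_t^2+\eta_t^2G^2\big)^{1/2}+\|y(t+1)-y(t)\|.$$
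The first term is nondecreasing and 1-Lipschitz in $a_t$. Hence $a_t$ exceeds the solution of the driftless recursion by at most $P$. In part 1, induction bounds the square of that solution by $G^2/(\mu^2t)$ for $t\ge2$. In part 2, its final square is at most $e^{-2\mu\eta N}a_1^2+N\eta^2G^2$.

Finally, $(\|x(t)-y(t)\|^2+(N+1-t)\eta^2G^2)^{1/2}$ plus the remaining path length is a nonnegative supermartingale. This gives the maximal inequality. ∎

If $m$ is known and $\rho\le r_*(m)$, part 1 with $N\approx Kr_*(m)/\rho$ gives a distance bound of order $r_*(m)$.

Once a distance bound $D$ is available, convexity suffices for (3). Run $N$ steps of SGD on $f_n$ from $c$, with step size $D/(G\sqrt N)$. The average $\bar x$ of the query points satisfies the standard bound [16]
$$\mathbb Ef_n(\bar x)-f_n(x_n^*)\le\frac{GD}{2\sqrt N}\Big(1+\frac{\|c-x_n^*\|^2}{D^2}\Big).\tag{5}$$

## 4 Bounding the Distance to the Minimizer

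We start from a guess $\mu\le G/R$ for $m$, which may be wrong. A *locator* of radius $\ell\le R$ follows a fixed timetable and returns either a ball of radius $\ell$ or nothing. It must have two properties.

**L.1** On every admissible sequence, with probability at most $1/16$ it returns a ball missing the minimizer in force at its first query.

**L.2** On every $\mu$-strongly convex sequence, with probability at most $1/16$ it returns nothing.

Our locators consist of *trials* at a scale $r$. Let $\nu$ be a sufficiently small absolute constant. We assume in Sections 4.1–4.3 that the minimizer travels a total distance of at most $\nu r$ during a trial.

A trial first computes a center $c$ by Lemma 1(1), using $\lceil(G/(\nu\mu r))^2\rceil$ queries from a fixed starting point. It then runs a test. Within a trial we take $c$ as the origin, and we write $y$ for the minimizer at the trial's first query. On a $\mu$-strongly convex sequence,
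$$\big\|\max_t\|y(t)\|\big\|_{L_2}\le3\nu r.\tag{6}$$

### 4.1 Bounded Gradients

The test repeatedly pushes a point away from the center and checks that SGD pulls it back. A distant minimizer prevents the component along $y$ from being pulled back in expectation. Noise could still erase that component, so the observed gradients are mixed into the next push.

**Algorithm 1.** The inputs are a unit vector $u$, called the *probe*, and a number $H$ with $2\le H\le R/r$. Put $A=2500$, $J=\lceil\log_2H\rceil$, $z_0=\nu ru$, and
$$r_k=2^kr,\qquad N_k=\Big\lceil2^{-k}\Big(\frac{AG}{\nu\mu r}\Big)^2\Big\rceil,\qquad\eta_k=\frac A{\mu N_k}.$$
For $k=0,\dots,J-1$:

1. For each sign $\sigma$, run $N_k$ steps of SGD with step size $\eta_k$ from $\Pi[\sigma z_k]$.
2. With fresh independent standard Gaussians $\zeta_t^\sigma$, set
$$z_{k+1}=A\sum_{\sigma=\pm}\Big(\zeta_0^\sigma x^\sigma(N_k+1)+\eta_k\sum_{t=1}^{N_k}\zeta_t^\sigma g^\sigma(t)\Big).$$

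The test *passes* if $\|z_k\|\le r_k$ for all $k\le J$, and all iterates of each stage $k$ have norm at most $r_k$.

For $k<J$ we have $2^k<H\le G/(\mu r)$. So $N_k\ge(A/\nu)^2$, and a trial uses $O(G^2/(\mu r)^2)$ queries.

**Lemma 2.** *Assume (B), and fix the probe.*

1. *On a $\mu$-strongly convex sequence, the trial fails with probability $O(\nu)$.*
2. *On any admissible sequence, given a center with $\|y\|\ge Hr$, the test passes with probability at most*
$$\Big(\frac{18\|y\|}{\nu H|\langle u,y\rangle|}\Big)^{1/2}.$$

*Consequently, one trial with a uniformly random probe gives a locator of radius $C\sqrt d\,r$.*

*Proof.* See Section 7.

### 4.2 Searching for a Good Probe

Under a steady budget there is time for many trials before a ball becomes outdated. We use them to look for a probe that is unusually well aligned with $y$.

Run $M=\lceil d^{1/4}\rceil$ trials, each with its own center $c^{(i)}$. Start with a uniformly random probe. Replace the probe by a fresh one as soon as its passes outnumber its failures. Return a ball about $c^{(1)}$ if at most $M/8$ trials fail and all centers lie within $2Mr$ of $c^{(1)}$.

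**Lemma 3.** *Assume (B), and suppose that the minimizers at the starts of consecutive trials are at most $r$ apart. For $d$ above an absolute constant, this procedure is a locator of radius $C\sqrt{d/\log2d}\;r$.*

*Proof.* See Section 7.

For smaller $d$, Lemma 2 already gives a radius of this order.

### 4.3 Bounded Second Moments

**Algorithm 2.** Draw $b\sim\mathcal N(0,\nu^{-1}r^2I)$, and put
$$N=\lceil4\nu^{-8}(dG/(\mu r))^2\rceil,\qquad\eta=d/(\nu^3\mu N).$$
For each sign $\sigma$, run $N$ steps of
$$x(t+1)=\Pi[x(t)-\eta g(t)+\sigma b/N],\qquad x(1)=0.$$
Return the ball of radius $2r$ about the center if, in both runs, all iterates have norm at most $r$ and the average query point satisfies $|\langle b,\bar x\rangle|\le r^2$.

**Lemma 4.** *Under (V), this trial is a locator of radius $2r$ using $O(d^2G^2/(\mu r)^2)$ queries.*

*Proof.* See Section 7.

### 4.4 Combining Locators over Time

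Running locators repeatedly, and discarding guesses that fail too often, gives the following result.

**Theorem 1.** *For each entry of Table 1 there is a valid distance rule within the budget that attains radius $C\Lambda^{1/3}r_*(m)$ simultaneously at every $m>0$ with $mR\le G$ and $\rho\le r_*(m)$.*

*Proof.* See Section 8.

The next theorem shows that every entry is sharp, including the logarithm.

**Theorem 2.** *Let $\mathcal X$ be a ball of diameter $R$. Suppose that $mR\le G/8$, $\rho\le r_*(m)$ and $\Lambda^{1/3}r_*(m)\le R$. Then no valid distance rule within the budget attains radius $c\Lambda^{1/3}r_*(m)$ at $m$.*

*Proof.* See Section 9.

## 5 Tracking Analysis with the Strong Convexity Parameter Unknown

We return to the mean criterion. Let $\Lambda=d$ in case (B) and $\Lambda=d^2$ in case (V), and define
$$\ell(m)=\min\Big\{R,\ \max\Big\{\rho,\ \Big(\frac{\Lambda\epsilon^2\rho}{m^2}\Big)^{1/5}\Big\}\Big\}.$$

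**Theorem 3.**

1. *There is a rule that satisfies (3) at every $n$ on every admissible sequence and has the following cost. For every $m\le G/R$ and every $m$-strongly convex sequence,*
$$\limsup_T\frac1T\sum_{n\le T}\mathbb EK_n\lesssim1+\frac{G^2\ell(m)^2}{\epsilon^2}.$$
2. *Let $\mathcal X$ be the ball of diameter $R$ about $0$, with $mR\le G/8$ and $G\ell(m)\ge160\epsilon$. There is an oracle for the constant sequence $f_n(x)=\frac m2\|x\|^2$ on which every rule satisfying (3) at every $n$ on every admissible sequence has*
$$\liminf_T\frac1T\sum_{n\le T}\mathbb EK_n\gtrsim\frac{G^2\ell(m)^2}{\epsilon^2}.$$

*Proof.* See Sections 8 and 9.

When the fifth root is the active term, the optimal cost has order
$$\frac{G^2}{m\epsilon}\Big(\frac{\Lambda^2m\rho^2}{\epsilon}\Big)^{1/5}.$$
The rule of [1], with the averaged SGD bound used in its experiment, takes at least order $G^2/(m\epsilon)$ samples however small $\rho$ is. For $\rho^2\ll\epsilon/(m\Lambda^2)$, Theorem 3 uses fewer without being given $m$.

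Both lower bounds use only smooth sequences that are strongly convex with some positive parameter. They therefore persist if strong convexity is promised and only its parameter is withheld.

## 6 Conclusion

A bound on the change in minimizers remains useful when the strong convexity parameter is unknown. The price depends on the dimension, on the tails of the gradients, and on whether samples can be saved for bursts.

Our constants are large and have not been optimized. The lower bounds concern one gradient evaluation per sample, and guarantees that hold at each time. We leave open oracles that reveal a whole sample loss, and guarantees that begin only after a time depending on the sequence.

## 7 Proofs for the Locators

We begin with a deterministic inequality.

**Lemma 5.** *Within a trial, let $x(1)=\Pi[z]$ and $x(t+1)=\Pi[x(t)-p_t]$. If $z$ and all iterates have norm at most $r'$, where $r'\ge r$, then*
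$$\langle x(N+1)-z,y\rangle\ge-\sum_t\langle p_t,y(t)-x(t)\rangle-\tfrac12\sum_t\|p_t\|^2-r'^2.$$

*Proof.* Put $S(x,y')=\langle x,y'\rangle-\|x\|^2/2$. For $y'\in\mathcal X$, projecting $x$ does not decrease $S(x,y')$. Also
$$S(x-p,y')=S(x,y')-\langle p,y'-x\rangle-\|p\|^2/2.$$
Apply this with $y'=y(t)$ and sum. Changing the second argument from $y$ to $y(1)$, then along the path, and then back to $y$ costs at most $3\nu rr'\le r'^2/2$. Finally, $\|z\|^2/2\le r'^2/2$. ∎

**Proof of Lemma 2.**

*Part 1.* Let $\beta_k=\|z_k\|_{L_2}$, and note that $\eta_kG\sqrt{N_k}\le\nu2^{k/2}r$. By Lemma 1(2) and (6), each endpoint of stage $k$ has $L_2$ norm at most $e^{-A}\beta_k+6\nu2^{k/2}r$. Hence
$$\beta_{k+1}\le2A\big(e^{-A}\beta_k+7\nu2^{k/2}r\big),$$
and induction gives $\beta_k\le14A\nu2^{k/2}r$.

By Markov's inequality and Lemma 1(2), the events $\|z_k\|>r_k$ and $\max_t\|x^\sigma(t)-y(t)\|>r_k/2$ each have probability $O(\nu2^{-k/2})$. By (6), the event $\max_t\|y(t)\|>r/2$ has probability $O(\nu)$. The test passes outside these events, and their probabilities sum to $O(\nu)$.

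*Part 2.* Define
$$s_k=|\langle z_k,y\rangle|,\qquad q_k=4^kr\|y\|/H\ge r_k^2.$$
Let $E_k$ be the event that $z_k$ and all iterates of stage $k$ have norm at most $r_k$. Given both runs of stage $k$, the variable $\langle z_{k+1},y\rangle$ has the law of $AV\zeta$, where $\zeta$ is standard Gaussian and
$$V^2=\sum_\sigma\Big(\langle x^\sigma(N_k+1),y\rangle^2+\eta_k^2\sum_t\langle g^\sigma(t),y\rangle^2\Big).$$
Condition on the history before stage $k$. We claim that
$$\mathbb P\{E_k,\ V\le a\}\le9a/s_k\qquad\text{for all }a\ge q_k.\tag{7}$$

Take the run with $\langle\sigma z_k,y\rangle=s_k$, and put
$$\Delta_t=\eta_k\langle g(t),y(t)-x(t)\rangle\,\mathbf 1\{\|x(t)\|\le r_k\}.$$
By convexity, $\Delta_t$ has nonpositive conditional mean. Since $r_k\le\|y\|$ and $\mu Hr\le G$, we have $|\Delta_t|\le3\eta_kG\|y\|\le q_k\le a$. The inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ then gives
$$\mathbb E\exp\Big(\sum_t\frac{\Delta_t}{2a}-\sum_t\frac{\Delta_t^2}{4a^2}\Big)\le1.$$
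On $E_k\cap\{V\le a\}$, Lemma 5 gives $\sum_t\Delta_t\ge s_k-3a$. On the same event,
$$\Big(\sum_t\Delta_t^2\Big)^{1/2}\le V+\eta_kG\sqrt{N_k}\,(r_k+\nu r)\le2a.$$
The event therefore has probability at most $\exp(5/2-s_k/(2a))\le9a/s_k$. This proves (7).

Now let $\psi_k=\min\{1,(18q_k/s_k)^{1/2}\}$. Integrating (7) gives
$$\mathbb E\big[V^{-1/2}\mathbf 1\{E_k,V>q_k\}\big]\le\int_0^\infty\min\{1,9/(s_kx^2)\}\,dx=6s_k^{-1/2}.$$
We also have $\mathbb E|\zeta|^{-1/2}\le2$ and $q_{k+1}=4q_k$. If $\psi_k<1$, splitting at $V=q_k$ yields
$$\mathbb E[\psi_{k+1}\mathbf 1_{E_k}]\le\frac{\psi_k^2}2+\frac{24}{\sqrt A}\psi_k\le\psi_k.$$
The outer inequality is trivial if $\psi_k=1$. When the test passes, $s_J\le r_J\|y\|\le q_J$, so $\psi_J=1$. Iterating, the test passes with probability at most $\psi_0$, as claimed.

*The locator.* Return the ball of radius $Hr$ when the test passes. Part 1 gives L.2. Write $u=\xi/\|\xi\|$ with $\xi$ standard Gaussian. Independence of $u$ and $\|\xi\|$, together with Jensen's inequality, gives $\mathbb E|\langle u,y/\|y\|\rangle|^{-1/2}\le2d^{1/4}$. Part 2 then gives L.1 for $H=C\sqrt d$. ∎

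**Proof of Lemma 3.** Put $L=\sqrt{\log M}$ and $H=C\sqrt d/L$. Use the radius $\ell=\max\{2H,18M\}r$, which has the stated order. Let $y_i$ be the minimizer at the start of trial $i$, minus $c^{(i)}$.

*L.2.* Each center is independent of the probe used with it. By Lemma 2(1) and Markov's inequality, more than $M/8$ trials fail with probability $O(\nu)$. By (6) and Chebyshev's inequality, some $\|y_i\|$ exceeds $Mr/2$ with probability $O(\nu^2)$. Outside these events a ball is returned.

*L.1.* The centers use their own samples on a fixed timetable, so we may condition on all of them. We may assume that $\|y_1\|>\ell$ and that all centers lie within $2Mr$ of $c^{(1)}$. Then $\|y_i-y_1\|\le3Mr\le\|y_1\|/6$ and $\|y_i\|\ge Hr$ for all $i$.

Call a probe $u=\xi/\|\xi\|$ *good* if
$$\langle\xi,y_1\rangle\ge L\|y_1\|,\qquad\|\xi\|\le2\sqrt d,\qquad|\langle\xi,y_i-y_1\rangle|\le3L\|y_i-y_1\|\ \text{ for all }i.$$
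For large $d$, Gaussian tail bounds show that a fresh probe is good with probability at least
$$cM^{-1/2}/L-e^{-d/2}-2M^{-7/2}\ge M^{-2/3}.$$
A good probe satisfies $\langle u,y_i\rangle\ge L\|y_i\|/(5\sqrt d)$ for all $i$. By Lemma 2(2), for large $C$, each trial using it passes with conditional probability at most $1/3$. Comparison with a biased random walk shows that it is never replaced with probability at least $1/2$.

Suppose a ball is returned. A probe with $F$ failures occupies at most $2F+1$ trials, so at least $M/5$ probes start in the first $\lfloor M/2\rfloor$ trials. Each of these must be replaced, since otherwise it would cause at least $M/4$ failures. The probability of this is at most $(1-M^{-2/3}/2)^{M/5}$, which is below $1/16$ for large $d$. ∎

**Proof of Lemma 4.** For either run, put $p_t=\eta g(t)-\sigma b/N$ and $Q=\sum_t\|p_t\|^2$. The parameters give $\mu\eta\le1$ and
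$$N\eta^2G^2\le\frac{\nu^2r^2}4,\qquad\frac{\mathbb E\|b\|^2}N\le\frac{\nu^2r^2}4,\qquad\frac{\mathbb E\|b\|^2}{N\mu\eta}=\nu^2r^2.$$
In particular, $\mathbb EQ\le\nu^2r^2$. Let $\bar y$ be the average of $y(t)$ over a run. Interleave the two runs, so that their averages differ by at most $\nu r/N$.

*L.2.* By (4) and Young's inequality,
$$\mathbb E\big[\|x(t+1)-y(t)\|^2\mid\text{past}\big]\le(1-\mu\eta)\|x(t)-y(t)\|^2+\kappa,$$
where
$$\kappa=\frac{\|b\|^2}{N^2\mu\eta}+2\eta^2G^2+\frac{2\|b\|^2}{N^2},\qquad N\,\mathbb E\kappa\le2\nu^2r^2.$$
The argument of Lemma 1, with (6), gives $a_t\le5\nu r$. It also shows that an iterate has norm above $r$ with probability $O(\nu)$.

Replacing $y(t)$ by $y(t+1)$ increases the mean squared distance by at most $10\nu r\|y(t+1)-y(t)\|$. Summing the recursion therefore gives $\mu\eta\sum_ta_t^2\le21\nu^2r^2$, so $\|\bar x-\bar y\|_{L_2}\le5\nu^{5/2}r/\sqrt d$. Since $b$ is independent of $\bar y$,
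$$\mathbb E|\langle b,\bar x\rangle|\le5\nu^2r^2+3\sqrt\nu\,r^2.$$
Markov's inequality completes the proof of L.2.

*L.1.* Condition on a center with $\|y\|>2r$. Let $\bar y$ refer to the run with sign $+$, and consider the run with $\sigma=\operatorname{sign}\langle b,\bar y\rangle$. Let $\bar y'$ be its own average, and define $\Delta_t$ as before, with $\eta$ and $r$. If a ball is returned, Lemma 5 gives
$$|\langle b,\bar y\rangle|\le r\|y\|+2r^2+Q/2+\sum_t\Delta_t+|\langle b,\bar y-\bar y'\rangle|.$$
The sum of the $\Delta_t$ is bounded above by a martingale with $L_2$ norm at most $\nu r\|y\|$. Outside an event of probability $O(\sqrt\nu)$, this sum is at most $r\|y\|$, and both $Q$ and the last term are at most $r^2$. Then
$$|\langle b,\bar y\rangle|\le4r\|y\|\le8r\|\bar y\|.$$
But $\langle b,\bar y\rangle$ is Gaussian with standard deviation $r\|\bar y\|/\sqrt\nu$, so this has probability $O(\sqrt\nu)$. ∎

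## 8 Proofs for the Sequential Rules

Both rules divide time into *frames* of a fixed length $W$. Each frame starts afresh, with a guess chosen in advance from a finite list $\mu_j=2^{-j}\mu_0$. A guarantee that holds for every fixed guess therefore holds however the guesses are selected.

**Lemma 6.** *Suppose each frame has an observed loss in $[0,Y]$, and let $0\le\tau_0\le\tau_1\le\cdots$ be given. The guesses can be selected so that the following holds for every $j$. If each frame run with $\mu_j$ has conditional expected loss at most $\tau_j$, then the long-run expected loss per frame is at most $\tau_j$, and the expected fraction of frames using an index above $j$ tends to zero.*

*Proof.* Let epoch $i$ consist of $i$ frames, and start it with $\mu_0$. Move from $\mu_k$ to the next guess, if there is one, when the loss accumulated with $\mu_k$ in this epoch exceeds $\tau_k$ times its number of frames plus $i^{2/3}$.

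By Doob's inequality, $\mu_j$ crosses its threshold with probability at most $Y^2i^{-1/3}$. If it does not, no higher index is used, and the epoch's loss is at most $i\tau_j+(j+1)(i^{2/3}+Y)$. Averaging over epochs proves both claims. ∎

**Proof of Theorem 1.** Take $\mu_0=\min\{G/R,\ G/(\rho\sqrt K)\}$. Then $m\le\mu_0$, and $\rho\le r_*(\mu)$ for every guess $\mu$. Fix a guess and write $r_*=r_*(\mu)$. Choose a locator as follows.

- *Case (B), steady budget.* Use Lemma 3 with $r=Cr_*$ and at most $K$ queries per step. During a trial the minimizer travels $O(r_*^3/r^2)$, which is at most $\nu r$ for large $C$. Consecutive trials start at minimizers at most $\nu r+\rho\le r$ apart.
- *Case (V).* Use Lemma 4 with $r=Cd^{2/3}r_*$ and at most $K$ queries per step. The minimizer travels $O(d^2r_*^3/r^2)\le\nu r$.
- *Case (B), average budget.* Use Lemma 2 with $r=d^{-1/6}r_*$. Make all $N$ queries in one step, and then wait until $\lceil N/K\rceil$ steps have passed.

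In each case a call occupies $w$ steps, and its radius $\ell$ satisfies
$$\ell+2w\rho\le D(\mu):=C\Lambda^{1/3}r_*(\mu).$$
End the list at the first guess with $D(\mu)\ge R$. For that guess, always announce a ball of radius $R$ containing $\mathcal X$.

For any other guess, make as many consecutive calls as fit in the frame. During each call, announce the preceding call's ball, enlarged to radius $D(\mu)$. When there is no such ball, or no call is running, announce radius $R$. The rule is valid by L.1.

Take $W\ge16w$ for all guesses, and let the loss be the fraction of steps with $D_n>D(\mu)$. If $\mu\le m$, its mean is at most $3/16$ by L.2. For the last guess it is zero. Apply Lemma 6, with all $\tau_j=3/16$, to the first guess that is at most $m$ or is last. This guess exceeds $m/2$, so its radius is at most $2^{2/3}D(m)$. ∎

**Proof of Theorem 3(1).**

*Amplification.* Within one time step, Lemmas 2 and 4 give a locator of radius $\ell/2$ using $O(\Lambda G^2/(\mu\ell)^2)$ queries. Repeat it independently. If some point lies in the balls of more than half of the repetitions, return the ball of radius $\ell$ about that point. By Hoeffding's inequality, $O(k+1)$ repetitions reduce both error probabilities to $16^{-k-1}$.

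*The rule.* Take $\mu_0=G/R$, and end the list when $\ell(\mu)=R$. Let $W\ge\max\{R/\rho,(GR/\epsilon)^2\}$. For a guess $\mu$, put $\ell_k=2^k\ell(\mu)$, and let $\bar k$ be the first index with $\ell_k\ge R$. For each $k<\bar k$, call the amplified locator with radius $\ell_k$ and error $16^{-k-1}$ at the first step of the frame, and every $2^k\lfloor\ell_0/\rho\rfloor$ steps afterwards.

At time $n$, take the latest level-$k$ call from an earlier step of the frame. Let $S_k$ be its ball, doubled in radius and intersected with $\mathcal X$. Let $S_k$ be empty if there is no such call or it returned nothing. The doubling covers the drift since the call. Put $S_{\bar k}=\mathcal X$.

Let $\lambda$ be the least $k$ for which $S_k\cap\dots\cap S_{\bar k}$ is nonempty. Choose $c_n$ in this intersection, and set $D_n=4\ell_\lambda$. Compute $x_n$ as in (5), with $\lceil(3GD_n/(2\epsilon))^2\rceil$ queries. The total $K_n$ is determined before time $n$.

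*Accuracy.* If $\|c_n-x_n^*\|>2^iD_n$, then $\lambda+i<\bar k$, and $S_{\lambda+i}$ is nonempty and misses $x_n^*$. The probability of this is at most $\sum_{k\ge i}16^{-k-1}\le2\cdot16^{-i-1}$. Hence
$$\mathbb E\frac{\|c_n-x_n^*\|^2}{D_n^2}\le1+\sum_{i\ge0}2\cdot4^{i+1}16^{-i-1}\le2,$$
and (5) gives (3).

*Cost.* Suppose $\mu\le m$. After the first step of a frame, $\mathbb P\{\lambda>k\}\le16^{-k}$, so $\mathbb ED_n^2\lesssim\ell_0^2$. Computing $x_n$ at the first step adds $O(1)$ to the frame's average cost, by the choice of $W$. If there are any locator calls, their cost per step is at most a constant times
$$\sum_k\frac{(k+1)\Lambda G^2}{\mu^2\ell_k^2}\cdot\frac\rho{\ell_k}\lesssim\frac{\Lambda G^2\rho}{\mu^2\ell_0^3}\le\frac{G^2\ell_0^2}{\epsilon^2}.$$
The expected cost per step is thus $O(1+G^2\ell(\mu)^2/\epsilon^2)$. For the last guess, this bound holds on every sequence. Apply Lemma 6 as before, with the frame's average cost as the loss. ∎

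## 9 Proofs of the Lower Bounds

Let $\mathcal X$ be centered at $0$. For a coordinate $\alpha$ of a uniformly random unit vector, we use the standard bounds
$$\mathbb E\alpha^4\le3/d^2,\qquad\mathbb P\{\alpha\ge t\}\le e^{-dt^2/2}\quad(t\ge0).\tag{8}$$

### 9.1 A Hidden Valley

**Lemma 7.** *Let $v$ be a unit vector, let $y$ lie on the segment $[0,\ell v]$, and let $\kappa>0$. There is a smooth, strongly convex $f$ with minimizer $y$ such that, for $\|x\|\le R$,*
$$\|\nabla f(x)-mx\|\le2m\ell\alpha^2\,\mathbf 1\{4\ell\alpha>\|x\|\}+\kappa.$$
*Here $\alpha=\langle x,v\rangle/\|x\|$, with $\alpha=0$ at $x=0$.*

*Proof.* Put $t=\|x-2\ell v\|$ and
$$F(x)=\tfrac m2\|x\|^2-\tfrac m2(2\ell-t)_+^2.$$
Up to an affine function of $x$, this equals $\frac m2(t^2-(2\ell-t)_+^2)$, which is convex and nondecreasing in $t$. So $F$ is convex. It is nonnegative, vanishes on $[0,2\ell v]$, and is continuously differentiable away from $2\ell v$. Thus $\nabla F(y)=0$. Moreover,
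$$\|\nabla F(x)-mx\|=m(2\ell-t)_+\le\frac m{2\ell}\big(4\ell\alpha\|x\|-\|x\|^2\big)_+\le2m\ell\alpha^2\,\mathbf 1\{4\ell\alpha>\|x\|\}.$$
Let $F_\beta$ be the convolution of $F$ with a smooth radial kernel of radius $\beta$. Since $(2\ell-t)_+$ is Lipschitz in $x$ and $\nabla F_\beta(y)\to0$, the function
$$f(x)=F_\beta(x)-\langle\nabla F_\beta(y),x\rangle+\beta\|x-y\|^2$$
has the required properties for small $\beta$. ∎

**Oracles.** We need a reference oracle with mean $h$ and an alternative with mean $h'$, both of norm below $G/4$, such that
$$\mathrm{KL}(\text{reference}\,\|\,\text{alternative})\le8\chi\|h-h'\|^2/G^2.\tag{9}$$
Here $\chi=1$ in case (V) and $\chi=d$ in case (B).

In case (V), the reference returns $h$. The alternative returns $h+(h'-h)/\pi$ with probability $\pi=4\|h'-h\|^2/G^2$, and returns $h$ otherwise. Its $L_2$ norm is at most $\|h\|+G/2$. In our application $\pi\le1/2$, so the divergence is $-\log(1-\pi)\le2\pi$.

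In case (B), let $\Pi_3$ be the projection onto the ball of radius 3. Put $\Phi(a)=\mathbb E\,\Pi_3(a+\xi/\sqrt d)$, with $\xi$ standard Gaussian. This is the gradient of a convex function, and $\Phi(0)=0$. For $\|a\|\le1$, its Jacobian is at least $\mathbb P\{\|\xi\|<2\sqrt d\}I\succeq\frac34I$. So $\Phi$ has a $\frac43$-Lipschitz inverse on the open ball of radius $3/4$. The oracle with mean $h$ returns
$$\tfrac G3\,\Pi_3\big(\Phi^{-1}(3h/G)+\xi/\sqrt d\big).$$
The underlying Gaussian means for $h$ and $h'$ differ by at most $4\|h-h'\|/G$, which gives (9).

**Sequences.** The reference sequence is $f_i(x)=\frac m2\|x-\theta_i\|^2$, where $\|\theta_i\|\le R/4$ and $\|\theta_{i+1}-\theta_i\|\le\rho/2$. Fix $\ell\le R/4$, put $w=\lceil2\ell/\rho\rceil-1$, and take $n>w+1$.

The alternative indexed by $v$ agrees with the reference through time $n-w-1$. For the next $w$ steps it uses the functions of Lemma 7, translated by $\theta_i$, with $y$ advancing by $\ell v/(w+1)$ per step. From time $n$ on it uses one fixed function with minimizer $\theta_n+\ell v$, for instance the translated quadratic. This sequence is admissible.

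Let $P_0$ and $P_v$ be the laws of the history before time $n$, and let $v$ be uniformly random. Under $P_0$ the queries are independent of $v$. The chain rule and (9) give
$$\mathbb E_v\mathrm{KL}(P_0\|P_v)\lesssim\frac{\chi m^2\ell^2}{G^2}\,\mathbb E_0\sum_{x}\mathbb E_\alpha\big[\alpha^4\mathbf 1\{4\ell\alpha>\|x-\theta_i\|\}\big].\tag{10}$$
The sum runs over queries $x$ at times $n-w\le i<n$. We have omitted a term that can be made arbitrarily small by the choice of $\kappa$.

### 9.2 Proof of Theorem 2

Write $r_*=r_*(m)$ and take $\ell=c\Lambda^{1/3}r_*$. A ball of radius below $\ell/2$ cannot contain both $\theta_n$ and $\theta_n+\ell v$. Validity therefore implies
$$P_0\{D_n<\ell/2\}\le\tfrac14+\mathbb E_v\mathrm{TV}(P_0,P_v).\tag{11}$$

*Average budget.* Take $\theta_i=0$. For a set of times $n$ of lower density at least $3/4$, the preceding $w$ steps contain at most $4wK$ queries in expectation. Here $\Lambda=d^2/\chi$ and $w\le2\ell/\rho$, so (8) bounds (10) by $O(\ell^3/(\Lambda r_*^3))=O(c^3)$.

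For small $c$, Pinsker's inequality and (11) give $P_0\{D_n\ge\ell/2\}\ge5/8$ at these times. Since $\frac34\cdot\frac58>\frac14$, no radius below $\ell/2$ is attained. This also covers the steady budget in case (V).

*Steady budget, case (B).* Put $r'=r_*/20$ and $w'=\lceil4r'/\rho\rceil\le2r_*/\rho$. Let $\theta$ interpolate linearly between the points $r'u_j$, placed at times $jw'$, where the $u_j$ are independent uniformly random unit vectors.

We claim that, averaged over this path, any given query $x$ at any time $i$ satisfies
$$\mathbb P\{\|x-\theta_i\|\le r'/8\}\le e^{-d/12}.\tag{12}$$
Some $u_j$ has interpolation weight at least $1/2$ at time $i$. Consider a modified experiment in which the oracle omits the contribution of $u_j$. There $x$ is independent of $u_j$, given the other directions. The event in (12) confines $u_j$ to a set of diameter at most $1/2$, and hence to a cap $\{\langle u,u'\rangle\ge7/8\}$. By (8), its probability in the modified experiment is at most $e^{-d/3}$.

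The two experiments differ on at most $2w'K$ queries. On each, the underlying Gaussians have covariance $I/d$ and means at most $4mr'/G$ apart. The likelihood ratio therefore has second moment at most
$$\exp\big(32\,d\,w'Km^2r'^2/G^2\big)\le e^{d/6}.$$
The Cauchy–Schwarz inequality now gives (12).

For a query farther than $r'/8$ from $\theta_i$, the indicator in (10) requires
$$\alpha>\frac{r_*}{640\,\ell}=\frac1{640\,c}\sqrt{\frac{\log2d}d}.$$
By (8), this has probability at most $d^{-3}$ for small $c$. Each summand of (10) thus has mean at most $3d^{-2}e^{-d/12}+d^{-3}\lesssim d^{-3}$. There are at most $2\ell K/\rho$ summands, so the average of (10) over the path is
$$O\big((\ell/r_*)^3d^{-2}\big)=O(c^3).$$
By (11), the path average of $P_0\{D_n\ge\ell/2\}$ is at least $5/8$ for all large $n$. By the reverse Fatou lemma, some fixed path has an upper limiting time average above $1/4$. So no radius below $\ell/2$ is attained. ∎

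### 9.3 Proof of Theorem 3(2)

Take $\theta_i=0$, $\ell=\ell(m)/4$ and $\bar K=cG^2\ell^2/\epsilon^2$. Suppose that the lower limit of the average cost on the reference sequence is below $\bar K$. Then some $n>w+1$ satisfies
$$\mathbb E_0K_n\le3\bar K,\qquad\sum_{i=n-w}^{n-1}\mathbb E_0K_i\le3w\bar K.$$
By the definition of $\ell(m)$, either $w=0$ or $\ell^5\le\Lambda\epsilon^2\rho/m^2$. In both cases (10) is $O(c)$. For small $c$ we can therefore fix $v$ such that $P_v$ and $P_{-v}$ are both within $1/32$ of $P_0$ in total variation.

From time $n$ on, let the two alternatives use
$$f^\pm(x)=s\sqrt{\ell^2+\|x\mp\ell v\|^2},\qquad s=10\epsilon/\ell\le G/4.$$
These functions are smooth and strongly convex on $\mathcal X$. Their gradients $h_\pm$ at a query point have norm at most $s$. Let the oracles return
$$\frac{h_++h_-}2+\frac G2\,\sigma\,\frac{h_+-h_-}{\|h_+-h_-\|},$$
where $\sigma$ is a random sign with mean $\pm\|h_+-h_-\|/G$. These oracles are unbiased and bounded by $G$, and their divergence per query is $O(s^2/G^2)$.

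The histories before time $n$ can be coupled so that, with probability at least $29/32$, they coincide and $K_n\le96\bar K$. On this event the observations at time $n$ have divergence $O(\bar Ks^2/G^2)=O(c)$. For small $c$, the two laws of $x_n$ are thus within $1/4$ in total variation.

Hence, under one of the two alternatives, with probability at least $3/8$ the point $x_n$ is on the opposite side of $v^\perp$ from the minimizer, or on $v^\perp$ itself. Its distance to the minimizer is then at least $\ell$, so its mean excess risk is at least
$$\tfrac38(\sqrt2-1)s\ell>\epsilon.$$
This contradicts (3). ∎
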